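# Near-Optimal Complexity of Asynchronous Distributed Nonconvex Optimization at Every Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous method lets some workers run ahead of others, and practical systems cap this lead. We determine what the cap costs in nonconvex optimization. Each of $n$ workers holds one smooth loss, and a master handles convex regularizers and linear constraints. The numbers of times that any two workers have been contacted may differ by at most the *slack* $s$. Only contacts are counted, and the dimension is unrestricted.

Let each loss be $L$-smooth and let the initial gap be $\Delta$. For $n\ge200$, the optimal expected number of contacts for an expected squared KKT residual $\epsilon\le L\Delta/2$ is, up to powers of $\log n$,
$$n+n^{\frac12+\frac1{2^{s+2}-2}}\,L\Delta/\epsilon .$$
The successive exponents are $2/3,\ 4/7,\ 8/15,\dots$. Under mean-square smoothness the exponent is instead $\frac12+\frac1{2s+2}$. Reaching the unrestricted exponent $1/2$ up to logarithms therefore takes slack of order $\log\log n$ in the first case and $\log n/\log\log n$ in the second.

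The lower bounds hold for all randomized first-order algorithms, even with an adaptive order and any fixed number of local gradient steps per contact. The upper bounds use two gradients per contact, undelayed replies, a random order, and exact convex solves at the master.

## 1 Introduction

Asynchronous methods for distributed learning update the model without waiting for every worker. When the objective has several structured penalties, they are often built on ADMM [Zhang and Kwok, 2014; Chang *et al.*, 2016; Hong, 2018]. Our starting point is [AsyDS], which treats
$$\min_{x,\,y_{[k]}}\ f(x)+\sum_{j=1}^k h_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c,\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$
with smooth nonconvex $f_i$ and convex $h_j$. There the data are partitioned among workers who report cyclically. The bound $O(n+n^{2/3}\epsilon^{-1})$ on incremental first-order oracle (IFO) calls is described as optimal.

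Three **questions** remain.

- No lower bound supports the exponent $2/3$. With independent sampling the optimal exponent is $1/2$ [Fang *et al.*, 2018; Peng *et al.*, 2026], but independent sampling lets some workers get arbitrarily far ahead. Which exponent is correct when the lead is bounded?
- The variance bound in [AsyDS] treats a sample from one worker as a sample from all the data. How should gradients be estimated when the workers used most recently are the ones that are unavailable?
- Distributed ADMM methods often invest in local computation. Can local work compensate for a small lead?

We answer these questions in a model where worker $i$ holds $f_i$ and the contact counts of the workers differ by at most $s$. This is the progress constraint of stale synchronous parallel systems [Ho *et al.*, 2013]. Cyclic and reshuffled orders have $s=1$, and unrestricted access is $s=\infty$.

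**Table 1:** Complexity of reaching squared residual $\epsilon$, with $L\Delta=1$. IS and MS mean individual and mean-square smoothness. $\tilde\Theta$ hides only absolute powers of $\log n$.

| Reference | Access | Smoothness | Complexity |
|---|---|---|---|
| [AsyDS] | analyzed as independent sampling | IS | $O(n+n^{2/3}\epsilon^{-1})$, as stated there |
| [Fang *et al.*, 2018; Peng *et al.*, 2026] | $s=\infty$ | IS or MS | $\Theta(n+n^{1/2}\epsilon^{-1})$ |
| [Malinovsky *et al.*, 2023; Medyakov *et al.*, 2025] | $s=1$ | IS | $O(n\epsilon^{-1})$ |
| This paper | every $s$ | IS | $\tilde\Theta\big(n+n^{1/2+1/(2^{s+2}-2)}\epsilon^{-1}\big)$ |
| This paper | every $s$ | MS | $\tilde\Theta\big(n+n^{1/2+1/(2s+2)}\epsilon^{-1}\big)$ |

### 1.1 Challenges and Contributions

The lower bound faces two **challenges**.

- The functions are fixed before the order is chosen. They must infer from the query point which workers have used up their slack, and place the next descent direction on those workers.
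- For $s\ge2$, the algorithm can revisit a worker and see the gradient of the test that performs this inference. That gradient must not help it to fool the test, even with many local steps.

Our **contributions** are as follows.

1) We give a variance-reduced method that samples workers at rates determined by their current lead (Theorem 1).
2) We prove a lower bound that matches it up to powers of $\log n$, for every slack and every smoothness exponent $p\in[2,\infty]$ (Theorem 2). It holds in high dimension with any fixed number of local steps.
3) We determine the slack that is necessary and sufficient to recover the unrestricted complexity up to logarithms (Corollary 1).

## 2 Related Works

Recursive gradient estimators were introduced in SARAH [Nguyen *et al.*, 2017] and SPIDER [Fang *et al.*, 2018], and combined with ADMM in [Huang *et al.*, 2019]. [Peng *et al.*, 2026] proved the $\sqrt n$ lower bound under individual smoothness. [Tyurin *et al.*, 2024] treat unequal worker speeds, and [Jiang *et al.*, 2026] treat delayed corrections. Both sample freely from the whole data set.

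For shuffled variance reduction, [Malinovsky *et al.*, 2023; Medyakov *et al.*, 2025] obtain nonconvex bounds linear in $n$. Cyclic participation in federated averaging is studied in [Cho *et al.*, 2023]. A recent survey [RR, 2027] notes that the reshuffling lower bounds it collects concern named methods, and that none is an oracle bound. We know of no earlier oracle characterization for $2\le s<\infty$.

Several ideas in our proofs come from elsewhere.

- Gated chains, random rotations and soft projections follow [Woodworth and Srebro, 2016; Carmon *et al.*, 2020].
- Splitting a chain between machines to defeat local computation follows [Arjevani and Shamir, 2015].
- Lemma 3 adapts the idea of [Peng *et al.*, 2026] of spreading one hidden direction over all components.
- Our correlation tests are inspired by fingerprinting arguments [Bun *et al.*, 2014; Hardt and Ullman, 2014].
- The periodic variable of Lemma 5 was suggested by the cone eversion in [Eliashberg and Mishachev, 2002].
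- The squaring recursion behind the $\log\log n$ threshold resembles that of balanced allocations [Azar *et al.*, 1999].

### 2.1 Notations

Let $[k]=\{1,\dots,k\}$ and $\ell=\lceil\log_2n\rceil$. Vectors and tensors carry the Euclidean norm, and derivatives carry the operator norm. In estimates, $c$ and $C$ denote positive absolute constants. The *$p$-mean* of $a_1,\dots,a_n\ge0$ is $(\frac1n\sum_ia_i^p)^{1/p}$, or $\max_ia_i$ if $p=\infty$.

For $p\in[2,\infty]$ and an integer $s\ge1$, put
$$\theta=2-\frac2p,\qquad \sigma=\sum_{l=0}^s\theta^l,\qquad \zeta=n^{-1/\sigma},\qquad R=\sqrt{\zeta n},\qquad u_0=1,\quad u_{l+1}=\zeta u_l^\theta .$$
Then
$$u_{s+1}=1/n,\qquad u_s^{\theta/2}=1/R,\qquad n/R=n^{\frac12+\frac1{2\sigma}}. \tag{2}$$
We have $\sigma=2^{s+1}-1$ for $p=\infty$ and $\sigma=s+1$ for $p=2$.

## 3 Preliminaries

Let $\mathcal L(x,y_{[k]},\lambda)=f(x)+\sum_jh_j(y_j)-\langle\lambda,Ax+\sum_jB_jy_j-c\rangle$. We use the stationarity criterion of [AsyDS].

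**Definition 1.** *A random triple $(x,y_{[k]},\lambda)$ is $\epsilon$-stationary if $\mathbb E\,\mathrm{dist}(0,\partial\mathcal L(x,y_{[k]},\lambda))^2\le\epsilon$, where $\partial\mathcal L$ stacks the partial subdifferentials in $x$, $y_{[k]}$ and $\lambda$.*

**Definition 2.** *In a* contact*, an algorithm selects a worker $i$ and evaluates $(f_i,\nabla f_i)$ at up to $Q$ points, one after another. An $(s,Q)$-algorithm is one for which the contact counts of any two workers always differ by at most $s$. Its choices of workers, points, stopping time and output may depend on its randomness and on all earlier replies.*

A contact counts even if its reply is not used. Local work done between two reports can be regarded as part of the later contact. Delayed replies and imposed orders only restrict an algorithm, so our lower bounds cover them.

**Assumption 1.** *For all $x,x'$, the $p$-mean of $\|\nabla f_i(x)-\nabla f_i(x')\|$ is at most $L\|x-x'\|$.*

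**Assumption 2.** *A feasible starting point is given whose objective value is within $\Delta$ of the infimum of (1).*

**Assumption 3.** *The $h_j$ are convex and finite-valued. For any $v$, $\bar x$ and $\eta>0$, the master can compute a primal-dual solution of*
$$\min_{x,\,y_{[k]}}\ \langle v,x\rangle+\frac1{2\eta}\|x-\bar x\|^2+\sum_jh_j(y_j)\quad\text{s.t.}\quad Ax+\sum_jB_jy_j=c. \tag{3}$$

Assumption 1 is individual smoothness for $p=\infty$ and mean-square smoothness for $p=2$. Problem (3) is convex and involves no data, so solving it takes no contacts. No rank condition on $A$ is needed.

For $Q\ge2$, let $\mathcal N$ be the least worst-case expected number of contacts among $(s,Q)$-algorithms that return an $\epsilon$-stationary triple on every instance satisfying Assumptions 1–3, in every dimension.

## 4 Lead-Stratified Variance Reduction

A worker that is $s$ contacts ahead cannot be sampled, so its contribution to a gradient difference becomes a bias. Algorithm 1 keeps this group small. It divides the workers into classes by their lead and keeps class $l$ to about $nu_l$ members. A small class contributes little variance, so it can be sampled sparingly, which makes the next class smaller still.

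Set
$$m=\lceil R\rceil,\qquad \pi_l=\frac{\zeta u_l^{\theta-1}}{2sm}\quad(0\le l<s),\qquad \eta=\frac1{14sL},\qquad T=\Big\lceil\frac{500sL\Delta}{\epsilon}\Big\rceil .$$

**Algorithm 1** Lead-stratified SPIDER

Repeat the following epoch until $T$ master steps have been made.

1. Call the current point $x_0$. Contact each worker once, set $v_0=\nabla f(x_0)$, and put all workers in class $0$.
2. For $t=0,\dots,m-1$:
   - **Master step.** Solve (3) with $(v,\bar x)=(v_t,x_t)$ to get $(x_{t+1},y^{t+1}_{[k]},\lambda_{t+1})$.
   - **Test.** Go to line 3 if $t=m-1$, if $T$ steps have been made in total, or if some class $l$ has more than $nu_l$ members.
   - **Poll.** Independently select each worker $i$ of class $l(i)<s$ with probability $\pi_{l(i)}$. Set
$$v_{t+1}=v_t+\frac1n\sum_{i\text{ selected}}\frac{\nabla f_i(x_{t+1})-\nabla f_i(x_t)}{\pi_{l(i)}},$$
and move each selected worker up one class.
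3. Make idle contacts until all contact counts are equal.

**Output:** one of the $T$ computed triples, chosen uniformly.

Each worker is polled at most $s$ times per epoch, so this is an $(s,2)$-algorithm.

## 5 Complexity Analysis

All proofs are in Appendix A.

### 5.1 Upper Bound

**Lemma 1.** *With sums over all $T$ steps of Algorithm 1,*
$$\mathbb E\sum\|v_t-\nabla f(x_t)\|^2\le24s^2L^2\,\mathbb E\sum\|x_{t+1}-x_t\|^2 .$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 returns an $\epsilon$-stationary triple after an expected*
$$O\big(sn+s^2n^{\frac12+\frac1{2\sigma}}L\Delta/\epsilon\big)$$
*contacts. The same holds if the order is imposed on the master and consists of independent rounds, each a uniformly random arrangement of $s$ copies of every worker.*

**Remark 1.** If $s>\ell$, run Algorithm 1 with slack $\ell$. Then $\sigma\ge\ell$, and the bound is $O(\ell n+\ell^2\sqrt n\,L\Delta/\epsilon)$.

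### 5.2 Lower Bound

In the next two lemmas, $\varphi=\frac1n\sum_i\varphi_i$.

**Lemma 2.** *There is an absolute $c_2>0$ with the following property. If $\zeta\le c_2\ell^{-10}$, then for all integers $J,Q\ge1$ there is a random family $\varphi_1,\dots,\varphi_n$ on a finite-dimensional space such that:*

*(a) it satisfies Assumption 1 with constant $C\ell^7R$;*

*(b) $\varphi(0)-\inf\varphi\le C\ell^3J$;*

*(c) every $(s,Q)$-algorithm has probability at most $1/10$ of making fewer than $nJ$ contacts and returning $x$ with $\|\nabla\varphi(x)\|\le c/\ell$.*

The family is a chain of $J$ stages, each with $s+1$ levels. To pass level $l\le s$, the algorithm must combine *keys* from many workers, and a worker releases its level-$l$ key only at its $l$-th contact. The combination identifies the workers that were used. The keys for level $l+1$ are then held by those same workers. The last level therefore needs an $(s+1)$-st contact, which is impossible until the slowest worker advances.

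**Lemma 3.** *For $n\ge200$ and all integers $J,Q\ge1$, there is a random family of $C\sqrt n$-smooth functions with $\varphi(0)-\inf\varphi\le20J$ and the following property. Whatever its slack, an algorithm with $Q$ queries per contact has probability at most $1/10$ of making fewer than $J\lfloor n/200\rfloor$ contacts and returning $x$ with $\|\nabla\varphi(x)\|\le1/2$.*

**Theorem 2.** *For all $n\ge200$, $s\ge1$, $Q\ge2$, $p\in[2,\infty]$ and $0<\epsilon\le L\Delta/2$,*
$$c\Big(n+\frac{n^{\frac12+\frac1{2\sigma}}}{\ell^{12}}\cdot\frac{L\Delta}\epsilon\Big)\ \le\ \mathcal N\ \le\ C\ell^2\Big(n+n^{\frac12+\frac1{2\sigma}}\frac{L\Delta}\epsilon\Big).$$
*The lower bound already holds for $k=1$, $h_1=0$ and the constraint $x=y_1$.*

The factor $n^{1/(2\sigma)}$ is bounded by a power of $\log n$ exactly when $\sigma=\Omega(\log n/\log\log n)$. This gives the following thresholds.

**Corollary 1.** *Let $n\to\infty$ with $L\Delta/\epsilon\ge\sqrt n$. Then $\mathcal N\le(\log n)^{O(1)}\sqrt n\,L\Delta/\epsilon$ if and only if*

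- *$s\ge\log_2(\log n/\log\log n)-O(1)$, under individual smoothness;*
- *$s=\Omega(\log n/\log\log n)$, under mean-square smoothness.*

**Remark 2.** Take one sample per worker, as a special case of [AsyDS]. Under individual smoothness, no method with a cyclic order improves its exponent $2/3$. Slack $2$ already permits $4/7$, while no constant slack permits $1/2$. Since Theorem 2 is uniform in $Q$, local gradient steps change none of these exponents.

## 6 Conclusions

We determined the dimension-free contact complexity of problem (1) at every slack, up to powers of $\log n$. The benefit of slack grows doubly exponentially under individual smoothness and much more slowly under mean-square smoothness.

The hard instances have very large dimension, depending on $n$, $Q$ and $L\Delta/\epsilon$. We have not optimized the logarithms. The lower bound does not cover exact proximal oracles for the $f_i$. The upper bound does not cover delayed replies or a fixed cyclic order.

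## A Supplementary Materials

### A.1 Theoretical Analysis of Algorithm 1

*Proof of Lemma 1.* Consider a poll, and write $g_i=\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ and $b_t=L\|x_{t+1}-x_t\|$. The test has been passed, so class $l$ has at most $nu_l$ members. Hölder's inequality gives
$$\frac1n\sum_{l(i)=l}\|g_i\|^2\le u_l^{\theta-1}b_t^2,\qquad \frac1n\sum_{l(i)=l}\|g_i\|\le u_l^{\theta/2}b_t .$$

Let $e_t=v_t-\nabla f(x_t)$. Given the past, $e_{t+1}-e_t$ has mean $-\frac1n\sum_{l(i)=s}g_i$, whose norm is at most $b_t/R$ by (2). Its variance is at most
$$\sum_{l<s}\frac{u_l^{\theta-1}b_t^2}{n\pi_l}=\frac{2s^2m}{R^2}b_t^2 .$$

Whether a poll takes place is decided before it is drawn. The centered increments, set to zero after the epoch ends, are therefore martingale differences. Put $e_t=0$ and $b_t=0$ for steps that are not executed. Since $e_0=0$, for every $t<m$,
$$\mathbb E\|e_t\|^2\le\frac{(4s^2+2)m}{R^2}\sum_{t'<m}\mathbb E\,b_{t'}^2 .$$
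Sum over $t<m$, use $m\le2R$, and then sum over epochs. □

*Proof of Theorem 1.* **Accuracy.** Let $\Phi_t$ be the objective of (1) at the $t$-th iterate. That iterate is feasible for (3), and $f$ is $L$-smooth, so
$$\Phi_{t+1}\le\Phi_t-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{t+1}-x_t\|^2+\|e_t\|\,\|x_{t+1}-x_t\| .$$
The last term is at most $\|e_t\|^2/(10sL)+2.5sL\|x_{t+1}-x_t\|^2$. Put $\Gamma=\mathbb E\sum\|x_{t+1}-x_t\|^2$. Lemma 1 gives $(7-0.5-2.5-2.4)sL\,\Gamma\le\Delta$, hence $\Gamma\le\Delta/(sL)$.

By the optimality conditions of (3), the $y$- and $\lambda$-components of the residual vanish. Its $x$-component is $\nabla f(x_{t+1})-v_t-(x_{t+1}-x_t)/\eta$, of norm at most $15sL\|x_{t+1}-x_t\|+\|e_t\|$. The expected squared residual of the output is thus at most $(450+48)s^2L^2\Gamma/T\le\epsilon$.

**Cost.** In one epoch, the expected number of promotions into class $l+1$ is at most $m\cdot nu_l\cdot\pi_l=nu_{l+1}/(2s)$. By Markov's inequality and a union bound, an oversized class ends the epoch with probability at most $1/2$, given the earlier epochs. The expected number of epochs is therefore at most $2\lceil T/m\rceil$. Each uses at most $2sn$ contacts, and (2) gives the bound.

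**Imposed order.** Use two rounds per epoch, the first for $v_0$. In the second, label each worker's copies by an independent random permutation of $0,\dots,s-1$. Cut the round into $m$ consecutive slots whose lengths are multinomial with equal probabilities. The slots of the labeled copies are then independent and uniform on $[m]$.

Carry out the $t$-th poll during slot $t$. Suppose that a worker entered class $l<s$ at poll $t_0$, with $t_0=0$ for $l=0$. If its copy $l$ arrives in slot $t>t_0$, select it with probability $m\pi_l(1-\pi_l)^{t-t_0-1}\le1$. All other contacts are idle. The waiting times in the classes are then independent geometric variables with parameters $\pi_l$, observed until the epoch ends. This is the law of the polls in Algorithm 1. □

### A.2 Tools for the Lower Bound

The *size* of a function at a point is the largest of the norms of its value and its first two derivatives there.

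**Confinement.** Our hard functions are sums of $J$ *stage terms*. Their variables are vectors, called *blocks*, and possibly one scalar per stage. A stage term involves only its own variables and one block of the preceding stage.

Fix a smooth radial map $\Pi$ that is the identity on the ball of radius $2$, has values in the ball of radius $3$, and has size at most $C$. To *confine* a family, replace each block $Z$ by $\Pi(Z)$ in all stage terms, and add $\Lambda\sum_Z(\|Z\|-1)_+^2$ to every $\varphi_i$.

Suppose that, wherever all blocks have norm at most $3$, the sizes of the $n$ workers' terms for each stage have $p$-mean at most $L_1$, where $L_1\ge1$. With $\Lambda=CL_1$ the following hold.

**(C1)** *The confined family satisfies Assumption 1 with constant $CL_1$.*

Indeed, let $a_{ij}$ be the Hessian norm of worker $i$'s stage-$j$ term after composition with $\Pi$. Let $v_{(j)}$ be the restriction of a vector $v$ to the variables of that term. Each variable occurs in at most two terms. Hence the Hessian of their sum maps $v$ to a vector of squared norm at most $2\sum_ja_{ij}^2\|v_{(j)}\|^2$, and $\sum_j\|v_{(j)}\|^2\le2\|v\|^2$. Apply Minkowski's inequality with exponent $p/2$ and integrate along segments. The penalty is $2\Lambda$-smooth.

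**(C2)** *If $\|\nabla\varphi\|\le1$, then all blocks have norm less than $2$, so $\Pi$ can be ignored there. The penalty contributes to $\nabla_Z\varphi$ a vector $\mu Z$ with $\langle\mu Z,Z-a\rangle\ge0$ whenever $\|a\|\le1$.*

Indeed, if $\|Z\|\ge2$, the penalty gradient has norm at least $2\Lambda$ and exceeds the other terms by more than $1$. Also $\mu\ge0$, and $\mu=0$ unless $\|Z\|>1$.

**Encoding.** Let $H_0=\mathbb R^d$ and $H_r=H_{r-1}^{\otimes3}$. On each of these spaces fix a smooth map $\Psi$ of size at most $C$, with $\|\Psi\|\le1$ and $\Psi(X)=(X/\|X\|)^{\otimes3}$ for $\|X\|\ge1/2$. Iterating $\Psi$ magnifies small differences while keeping norms bounded. The next lemma inverts it.

**Lemma 4.** *There is an absolute $\delta\in(0,1/24)$ such that, for all $d,r\ge1$, there are a smooth $\chi_r:H_r\to[0,1]$ and a smooth map $D_r$ from a neighborhood of $\operatorname{supp}\chi_r$ to the unit sphere of $\mathbb R^d$ with these properties.*

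*(i) $\chi_r(0)=0$ and $\chi_r$ has size at most $C$. On its support, $\|D_r'\|\le(2/3)^r$ and $\|D_r''\|\le C(2/3)^r$.*

*(ii) If $\|a\|=1$ and $\|Y-a^{\otimes3^r}\|\le\delta$, then $\chi_r(Y)=1$ and $\|D_r(Y)-a\|\le(2/3)^r$.*

*(iii) If $\|\nu\|=1$, $\|X_0-\nu\|\le\delta$, and $\|X_t-\Psi(X_{t-1})\|\le\delta$ for $t\in[r]$, then $\chi_r(X_r)=1$ and $\|D_r(X_r)-\nu\|\le6\delta$.*

*Proof.* We first invert one step. For a third-order tensor $Z$ with symmetrization $\tilde Z$, put
$$P(Z)_\alpha=\sum_{\beta,\gamma,\iota,\jmath}\tilde Z_{\alpha\beta\gamma}\tilde Z_{\beta\iota\jmath}\tilde Z_{\gamma\iota\jmath},\qquad D(Z)=\frac{P(Z)}{\|P(Z)\|}.$$
The map $P$ comes from a trilinear map of norm at most $1$, and $P(a^{\otimes3})=a$ for unit $a$. Within distance $1/10$ of $\mathcal M=\{a^{\otimes3}:\|a\|=1\}$ we therefore have $\|P\|\ge1/2$, and $D$ has size at most $C$.

Differentiating gives $D'(a^{\otimes3})E=(I-aa^T)\tilde E(\cdot,a,a)$. For a unit $b\perp a$, the symmetrization of $b\otimes a\otimes a$ has norm $1/\sqrt3$. Hence $\|D'(a^{\otimes3})\|\le1/\sqrt3<2/3$. So there is an absolute $\delta_0\le1/10$ such that $\|D'\|\le2/3$ within distance $\delta_0$ of $\mathcal M$. In particular,
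$$\|D(Z)-a\|\le\tfrac23\|Z-a^{\otimes3}\|\qquad\text{if }\|Z-a^{\otimes3}\|<\delta_0. \tag{4}$$

In this neighborhood, $\|Z-D(Z)^{\otimes3}\|$ lies between $\operatorname{dist}(Z,\mathcal M)$ and $3\operatorname{dist}(Z,\mathcal M)$. A fixed cutoff of its square gives a smooth $\chi$ of size at most $C$ that equals $1$ within distance $\delta_0/12$ of $\mathcal M$ and vanishes beyond distance $\delta_0/2$.

Set $\delta=\delta_0/72$, $D_0=\mathrm{id}$ and $\chi_0=1$, and define $D_r=D_{r-1}\circ D$ and $\chi_r=\chi\cdot(\chi_{r-1}\circ D)$. For suprema over the supports, the chain rule gives $\|D_r'\|\le(2/3)^r$ and
$$\|D_r''\|\le\tfrac49\|D_{r-1}''\|+C(\tfrac23)^{r-1},\qquad \|\chi_r'\|\le\tfrac23\|\chi_{r-1}'\|+C,\qquad \|\chi_r''\|\le\tfrac49\|\chi_{r-1}''\|+C(1+\|\chi_{r-1}'\|).$$
This proves (i). Iterating (4) proves (ii).

For (iii), every $X_t$ has norm within $\delta$ of $1$. Put $Z_r=X_r$ and $Z_{t-1}=D(Z_t)$. If $\|Z_t-X_t\|\le5\delta$, then $\|Z_t-\Psi(X_{t-1})\|\le6\delta$. Hence $\chi(Z_t)=1$, and (4) gives $\|Z_{t-1}-X_{t-1}\|\le4\delta+\delta$. Downward induction finishes the proof. □

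**Checking a computation.** Let $Z_1,\dots,Z_K$ be blocks. Suppose that $Z_r$ has a *target* $\bar Z_r$ of norm at most $1$ and size at most $C$. The target is a smooth function of $Z_1,\dots,Z_{r-1}$ and of other *input* blocks. Put $a_r=\|Z_r-\bar Z_r\|^2$.

**Lemma 5.** *On the region where all blocks have norm at most $3$, there is a smooth function $S$ of $a_1,\dots,a_K$ and one extra scalar $\tau\in\mathbb R$ such that $|S|\le CK$ and $S$ has size at most $CK^3$. Its gradient in a block that enters only one $a_r$ has norm at most $CK$. Wherever $|\partial_\tau S|<1$, one of the following holds.*

*(A) $\|Z_r-\bar Z_r\|<\delta$ for every $r$.*

*(B) For some $r$, $\|Z_r-\bar Z_r\|>\delta/2$ and $\nabla_{Z_r}S=b(Z_r-\bar Z_r)$ with $b\ge2$. Moreover, $S$ locally depends only on $\tau,a_1,\dots,a_r$.*

*Proof.* Fix three smooth functions with values in $[0,1]$:

- $\vartheta$ is nonincreasing, equals $1$ below $\delta^2/4$, and vanishes above $\delta^2$;
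- $\alpha$ is nondecreasing, vanishes below $1/3$, and equals $1$ above $2/3$;
- $\beta$ equals $1$ on $[1/3,2/3]$ and vanishes outside $[1/6,5/6]$.

Let $P_r=1-\prod_{r'\le r}\vartheta(a_{r'})$ for $0\le r\le K$. Put $P_{K+1}=1$, $a_{K+1}=0$ and $H=1+16\sup|\beta'|$. For $\tau=r-1+t$ with $r\in[K+1]$ and $t\in[0,1]$, define
$$S=H\Big((K+1)\big[P_{r-1}+\alpha(t)(P_r-P_{r-1})\big]-\tau\Big)+\beta(t)a_r .$$
The pieces agree near the integers. Near $\tau=0$ we have $S=-H\tau$, and near $\tau=K+1$ we have $S=-H(\tau-K-1)$. So $S$ extends smoothly with period $K+1$. The bounds follow from the product rule.

Since $a_r\le16$, we have $\partial_\tau S\le-1$ unless $\alpha'(t)>0$ and $P_r>P_{r-1}$. Suppose that both hold. If $r=K+1$, then every $\vartheta(a_{r'})$ is positive, which gives (A). If $r\le K$, then $\vartheta(a_r)<1$. Also $\beta(t)=1$ and $P_r$ is nondecreasing in $a_r$, so $\partial S/\partial a_r\ge1$. This gives (B). □

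### A.3 Proof of Lemma 2

Put $N=\lfloor n/2\rfloor$, $q=7\ell$ and $m_l=\sqrt{nu_l}$. Let $M=C_1\ell^3$ and $\kappa=c_1/\ell$. We first take $C_1$ large and $c_1$ small, and then take $c_2$ small enough in terms of both.

The hypothesis $\zeta\le c_2\ell^{-10}$ implies $s\le\ell$ and $n\ge\ell^{10}/c_2$. Also $(2/3)^q\le n^{-4}$, and for $0\le l\le s$,
$$1\le m_{l+1}=Ru_l^{\theta/2}\le\sqrt\zeta\,m_l,\qquad m_{l+1}^2\le N. \tag{5}$$

We describe one stage and omit its index. The $J$ stages have separate variables and independent random data. The dimension $d$ is chosen last.

**Keys and tests.** For each $l\in[s]$, let $I_l=[N]\times\{l,\dots,s\}$. Independently for each $l$, draw a uniformly random orthonormal system $\nu_l,(\xi_a)_{a\in I_l}$ in $\mathbb R^d$, and let $\bar\xi$ be the mean of the $\xi_a$. Define
$$z_{l,a}=\nu_l+m_l(\xi_a-\bar\xi),\qquad z^*_{l,a}=\frac{m_l^2}{|I_l|}\nu_l+m_l(\xi_a-\bar\xi).$$
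Direct expansion, using $m_l^2\le|I_l|$, gives
$$\langle z^*_{l,a},z_{l,a'}\rangle=0\ \ (a\ne a'),\qquad \sum_az^*_{l,a}=m_l^2\nu_l,\qquad \sum_a\langle x,z^*_{l,a}\rangle^2\le m_l^2\|x\|^2, \tag{6}$$
$$\Big\|\sum_ab_a(z_{l,a}-\nu_l)\Big\|\le m_l\Big(\sum_ab_a^2\Big)^{1/2}. \tag{7}$$

For $(i,t)\in I_l$, define the test vector $\rho_{l,i,t}=z^*_{l,i,t}-z^*_{l,i,t+1}$, with $z^*_{l,i,s+1}=0$. Its norm is at most $2m_l$. The important feature is that
$$\rho_{l,i,t}=z_{l,i,t}-z_{l,i,t+1}\qquad\text{for }t<s. \tag{8}$$
Thus the gradient of such a test discloses only one further key of the same worker, and does not disclose $\nu_l$.

Finally, draw a uniform unit vector $\nu_{s+1}$ and Haar orthogonal matrices $U_1,\dots,U_s$, all independently. Put $z_{s+1,i,s+1}=\nu_{s+1}$.

**Variables.** The input blocks are $x_1,\dots,x_{s+1}\in\mathbb R^d$. For $l=1,\dots,s$ in turn, list the following checked blocks:

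- $X_{l,r}\in H_r$ for $r=1,\dots,3q$, with target $\Psi(X_{l,r-1})$, where $X_{l,0}=x_l$;
- $Y_{l,t}\in H_q$ for $t=l,\dots,s$, with target $\chi_{3q}(X_{l,3q})\big(U_tD_{3q}(X_{l,3q})\big)^{\otimes3^q}$.

On the unit ball, the first two derivatives of $a\mapsto a^{\otimes3^q}$ are bounded by $3^q$ and $9^q$. Since $3(2/3)^3<1$, Lemma 4(i) shows that all targets have size at most $C$. There are $K\le22\ell^2$ checked blocks. Let $S$ be their function from Lemma 5.

**Functions.** Let $\psi:[0,\infty)\to[0,1]$ be smooth, supported in $[n^{-2},1]$, equal to $1$ on $[2n^{-2},1/2]$, and satisfy $|\psi'|\le Cn^2$. Put $\omega(a)=\int_0^{|a|}\psi$. Then $\omega$ is $1$-Lipschitz, vanishes on $[-n^{-2},n^{-2}]$, and satisfies
$$\tfrac12\min(|a|,1)-2n^{-2}\le\omega(a)\le\min(|a|,1). \tag{9}$$
Define
$$g_{l,i,t}=\omega\big(\langle D_q(Y_{l,t}),U_t\rho_{l,i,t}\rangle\big),\qquad w_{l,i,t}=\chi_q(Y_{l,t})^q\,g_{l,i,t},$$
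both taken to be zero off the support of $\chi_q$. Put $E_{l,i}(x)=\|x\|^2-2\langle x,z_{l,i,l}\rangle+1$.

Fix a smooth nondecreasing $\gamma$ that vanishes below $1/4$ and equals $1$ above $1/2$. Let $W_0=M\gamma(\langle x^-,\nu^-\rangle)$, where $x^-$ and $\nu^-$ are the $x_{s+1}$ and $\nu_{s+1}$ of the preceding stage. In the first stage, let $W_0=M$.

The stage term of a worker $i\le N$, called a *key holder*, is
$$\frac nN\Big[W_0\big(E_{1,i}(x_1)-20\big)+\sum_{l=1}^s\frac{MN}{m_l^2}\sum_{t=l}^sw_{l,i,t}\,E_{l+1,i}(x_{l+1})\Big]. \tag{10}$$
The stage term of every other worker, called a *relay*, is $\frac n{n-N}S$. Summing over stages and confining gives $\varphi_1,\dots,\varphi_n$.

The mean of the $n$ stage terms is
$$S-20W_0+\sum_{l=0}^s\Big(W_l\|x_{l+1}-\nu_{l+1}\|^2-2\langle x_{l+1},e_l\rangle\Big), \tag{11}$$
where $e_0=\frac{W_0}N\sum_i(z_{1,i,1}-\nu_1)$ and, for $l\ge1$,
$$W_l=\frac M{m_l^2}\sum_{i,t}w_{l,i,t}\ge0,\qquad e_l=\frac M{m_l^2}\sum_{i,t}w_{l,i,t}\,(z_{l+1,i,l+1}-\nu_{l+1}).$$

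#### Smoothness and gap

By (6) and (9), $\sum_ig_{l,i,t}^2\le4m_l^2$ and $0\le g_{l,i,t}\le1$. The $p$-mean of $g_{l,i,t}$ over the $n$ workers, with zeros for the relays, is thus at most $2u_l^{1/p}$.

On the support of $\chi_q$, Lemma 4(i) bounds the first two derivatives of $g_{l,i,t}$ by $Cn^{-3}$. So $w_{l,i,t}$ has size at most $C\ell^2(g_{l,i,t}+n^{-3})$. Since $\chi^{q-1}\le2\chi^q+2^{1-q}$ for $\chi\in[0,1]$, we also have
$$\|\nabla w_{l,i,t}\|\le C\ell\,w_{l,i,t}+Cn^{-3}. \tag{12}$$

The function $E_{l+1,i}$ has size at most $Cm_{l+1}$. By (5), the sizes of the $l$-th summand in (10) have $p$-mean at most
$$CM\ell^3\,u_l^{-1+1/p}\,m_{l+1}=CM\ell^3R .$$
The first term in (10) has size at most $CMR$, and $S$ has size at most $C\ell^6$. Adding these gives $L_1=C\ell^7R$, and (C1) proves (a).

By (5), (7) and (12), both $\|e_l\|$ and $\|\nabla_{Y_{l,t}}e_l\|$ are at most $CM\ell\sqrt\zeta$. Also $\|\nabla_{Y_{l,t}}W_l\|\le C\ell W_l+CMn^{-2}$. For small enough $c_2$, therefore,
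$$\|e_l\|\le\kappa/2,\qquad\|\nabla_{Y_{l,t}}e_l\|\le\kappa/2,\qquad\|\nabla_{Y_{l,t}}W_l\|\le C\ell W_l+\kappa, \tag{13}$$
where $C$ does not depend on $C_1$ or $c_1$.

Since $W_l\ge0$, expression (11) is at least $-C\ell^3$. At the origin $W_l=0$ for $l\ge1$, so there it is at most $C\ell^2$. This proves (b).

#### Location of stationary points

**Claim.** *If $\|\nabla\varphi\|\le\kappa$, then $\|x_{s+1}-\nu_{s+1}\|\le\delta$ in every stage.*

*Step 1: the input blocks.* Fix a stage and $0\le l\le s$, and write $x=x_{l+1}$ and $\nu=\nu_{l+1}$. By (C2) and (11),
$$\nabla_x\varphi=2W_l(x-\nu)-2e_l+\nabla_xS+\mu x-b\nu .$$
The last term occurs only for $l=s$, and comes from the next stage. In that stage, the factor multiplying $W_0$ is at most $16+6m_1/\sqrt N-20<0$. Hence $b\ge0$, and $b=0$ unless $\langle x,\nu\rangle\le1/2$.

Both $\mu x$ and $-b\nu$ therefore have nonnegative inner product with $x-\nu$. Using (13),
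$$2W_l\|x_{l+1}-\nu_{l+1}\|\le2\kappa+\|\nabla_{x_{l+1}}S\|\le C\ell^2. \tag{14}$$

*Step 2: the checked blocks.* We have $|\partial_\tau S|=|\partial_\tau\varphi|<1$. Suppose that alternative (B) of Lemma 5 holds for a block $Z$. By (C2), $S$ and the penalty together contribute a vector of norm at least $\delta$ to $\nabla_Z\varphi$.

If $Z$ is an $X$-block, nothing else depends on it. This contradicts $\kappa<\delta$.

If $Z=Y_{l,t}$, then $\nabla_{x_{l+1}}S=0$, because $x_{l+1}$ enters no target up to that point in the list. So (14) gives $W_l\|x_{l+1}-\nu_{l+1}\|\le\kappa$. By (13), the rest of $\nabla_Z\varphi$ has norm at most
$$(C\ell W_l+\kappa)\|x_{l+1}-\nu_{l+1}\|^2+2\kappa\le3C\ell\kappa+11\kappa .$$
This is less than $\delta-\kappa$ for small $c_1$, again a contradiction. Thus (A) holds in every stage.

*Step 3: passing a level.* Suppose that $\|x_l-\nu_l\|\le\delta$ for some $l\le s$. By Lemma 4(iii), $\chi_{3q}(X_{l,3q})=1$, and the unit vector $a=D_{3q}(X_{l,3q})$ satisfies $\langle a,\nu_l\rangle\ge3/4$. By Lemma 4(ii), $\chi_q(Y_{l,t})=1$ and $\|D_q(Y_{l,t})-U_ta\|\le n^{-4}$ for all $t$.

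Every real $b$ satisfies $\min(|b|,1)\ge b-b^2/4$. So (6) gives
$$\sum_{i,t}\min\big(|\langle a,z^*_{l,i,t}\rangle|,1\big)\ge m_l^2/2 .$$
We have $z^*_{l,i,t}=\sum_{t'\ge t}\rho_{l,i,t'}$, and $\min(|\cdot|,1)$ is subadditive. Hence
$$\sum_{i,t}\min\big(|\langle a,\rho_{l,i,t}\rangle|,1\big)\ge\frac{m_l^2}{2s}.$$
By (9), $\sum_{i,t}w_{l,i,t}\ge m_l^2/(4s)-3sNn^{-2}\ge m_l^2/(8s)$. Thus $W_l\ge C_1\ell^2/8$. For large $C_1$, (14) gives $\|x_{l+1}-\nu_{l+1}\|\le\delta$.

Likewise, $W_0=M$ implies $\|x_1-\nu_1\|\le\delta$. Finally, $\|x_{s+1}-\nu_{s+1}\|\le\delta$ makes $W_0=M$ in the next stage. Induction over levels and stages proves the claim.

#### What an algorithm can learn

Fix the algorithm's randomness, and pad every contact to exactly $Q$ queries. *Phase* $j$ consists of the contacts that begin when the smallest contact count is $j-1$. By the slack constraint, each worker is contacted at most $s$ times in a phase.

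A run with fewer than $nJ$ contacts ends within the first $J$ phases. We consider only these phases, which contain at most $\bar Q=snJQ$ queries.

**The ideal run.** Define an *ideal run* with modified replies. Relays answer truthfully. At its $v$-th contact in phase $j$, key holder $i$ answers for the function obtained by deleting

- its terms for all stages after $j$, and
- the summands with $t\ge v$ in its stage-$j$ term (10).

Since $v\le s$, equations (8) and (10) give three facts about the random data of any stage $j$. They hold through the end of phase $j$ of the ideal run.

**(F1)** The vector $\nu_{s+1}$ is not used.

**(F2)** The level-$l$ orthonormal system is used only through the keys $z_{l,i,t}$. The key $z_{l,i,t}$ is not used before the $t$-th contact with worker $i$ in phase $j$.

**(F3)** Each reply uses $U_t$ only through at most $2s$ products of $U_t$ or $U_t^T$ with vectors. For relays this follows from the chain rule. A key holder makes no such product before its $(t+1)$-st contact in phase $j$.

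Consider a query at the $v$-th contact with key holder $i$ in phase $j_0$. The deleted terms vanish in a neighborhood of the query unless one of two *bad events* occurs.

**(B1)** In some stage $j\ge j_0$, $\langle\Pi(x_{s+1}),\nu_{s+1}\rangle\ge1/4$.

**(B2)** In some stage $j\ge j_0$, for some $l\le t$ such that $j>j_0$ or $t\ge v$, we have $|\langle y,U_t\rho_{l,i,t}\rangle|\ge n^{-2}$. Here $y=D_q(\Pi(Y_{l,t}))$, with $y=0$ off the support of $\chi_q$.

We also count (B1) for the output and stage $J$ as a bad event. If no bad event occurs in the ideal run, induction on the queries shows that the real and ideal runs coincide. The Claim then shows that the output has $\|\nabla\varphi\|>\kappa$. It remains to bound the bad events in the ideal run.

**Bounding (B1).** By (F1) and Chebyshev's inequality, each instance of (B1) has probability $O(1/d)$.

**Bounding (B2).** Fix a query number and indices $j,l,i,t$. Write $U=U_t$ and $\rho=\rho_{l,i,t}$ for the data of stage $j$. Let $\mathcal E$ be the event that this query goes to worker $i$, either before phase $j$ or during one of its first $t$ contacts in phase $j$.

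Let $V$ be spanned by the inputs of all earlier products with $U$ and the outputs of all earlier products with $U^T$. On $\mathcal E$ we have $\dim V\le2s\bar Q$. Also, by (F3), $V$ has not changed since the current contact began. With $P_V$ denoting orthogonal projection,
$$|\langle y,U\rho\rangle|\le\|P_V\rho\|+|\langle y,UP_{V^\perp}\rho\rangle| .$$

For the first term, condition on all random data outside this level's orthonormal system. Condition also on all its keys except $z_{l,i,t}$ and, if $t<s$, $z_{l,i,t+1}$. By (F2), these data determine the run until the $t$-th contact with $i$ in phase $j$ begins or that phase ends. They therefore determine $\mathcal E$, and on $\mathcal E$ they determine $V$.

By (6), $\rho$ is orthogonal to the conditioned keys. Its conditional law is invariant under orthogonal maps that fix them. So it is uniform on a sphere of radius at most $2\sqrt n$ in a subspace of dimension at least $d-sN$, and
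$$\mathbb E\big[\mathbf 1_{\mathcal E}\|P_V\rho\|^2\big]\le\frac{4n\cdot2s\bar Q}{d-sN}.$$

For the second term, condition instead on all random data except $U$, and on the earlier products. This determines $\mathcal E$, $V$, $\rho$ and $y$. By invariance of Haar measure, applied one product at a time, the restriction of $U$ to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle y,UP_{V^\perp}\rho\rangle^2\big]\le\frac{4n}{d-2s\bar Q}.$$

By Markov's inequality, each instance of (B2) has probability tending to zero as $d\to\infty$, uniformly over algorithms. The number of instances does not depend on $d$. For large $d$ the total probability of the bad events is at most $1/10$, which proves (c). □

### A.4 Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* For each $j\in[J]$, draw an independent uniformly random orthonormal system $\xi_{j,1},\dots,\xi_{j,n}$ in $\mathbb R^d$. Put $\nu_j=n^{-1/2}\sum_i\xi_{j,i}$. Give worker $i$ the stage terms
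$$\gamma(\langle x_{j-1},\nu_{j-1}\rangle)\big(\|x_j\|^2-2\sqrt n\langle x_j,\xi_{j,i}\rangle-19\big),$$
with first factor $1$ for $j=1$, and confine the family. The sizes are at most $C\sqrt n$, so (C1) gives the smoothness bound. The mean stage term is $\gamma(\cdot)(\|x_j-\nu_j\|^2-20)\in[-20,0]$, which gives the gap bound.

Suppose that $\|\nabla\varphi\|\le1/2$. As in Step 1 above, if the first factor in stage $j$ equals $1$, then $2\|x_j-\nu_j\|\le1/2$. This makes the first factor in stage $j+1$ equal to $1$. By induction, $\langle x_J,\nu_J\rangle\ge3/4$.

Divide the contacts into phases of length $\lfloor n/200\rfloor$. In phase $j$ of the ideal run, delete the stages after $j$. Through the end of phase $j$, at most $n/200$ of the vectors $\xi_{j,i}$ are used. They contribute at most $3/\sqrt{200}<1/4$ to $\langle\Pi(x_j),\nu_j\rangle$.

Given these vectors and the other stages, the rest of $\nu_j$ is uniform on a sphere of radius at most $1$ in dimension at least $d-n$. So, for large $d$ and with probability at least $9/10$, we have $\langle\Pi(x_j),\nu_j\rangle<1/4$ for every $j$ and every query or output made by the end of phase $j$. The real and ideal runs then coincide, and the output has $\|\nabla\varphi\|>1/2$. □

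*Proof of Theorem 2.* The upper bound follows from Theorem 1 and Remark 1.

For the lower bound, take $h_1=0$, the constraint $x=y_1$, and the starting point $0$. Then
$$\mathrm{dist}(0,\partial\mathcal L)^2\ge\|\nabla f(x)-\lambda\|^2+\|\lambda\|^2\ge\tfrac12\|\nabla f(x)\|^2 .$$

**The term $n$.** On $\mathbb R^n$, let $f_i(x)=\frac L2\|x\|^2-\varsigma_i\sqrt{2nL\Delta}\,x_i$, with independent uniform signs $\varsigma_i$. The gap is $\Delta$. The sign of an uncontacted worker remains uniform given the run, so it contributes at least $2L\Delta/n$ to the conditional expectation of $\|\nabla f\|^2$.

An algorithm with at most $\bar N$ expected contacts thus has expected squared residual at least $L\Delta(1-\bar N/n)$. Since $\epsilon\le L\Delta/2$, we get $\mathcal N\ge n/2$.

**The main term.** Each of Lemmas 2 and 3 supplies a family with a smoothness constant $L_0$, a gap $\Delta_0J$, a contact threshold $N_0J$ and a gradient threshold $\kappa$. Set
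$$f_i(x)=\frac{La^2}{L_0}\varphi_i(x/a),\qquad a=\frac{3L_0\sqrt\epsilon}{L\kappa},\qquad J=\Big\lfloor\frac{\kappa^2L\Delta}{9\epsilon L_0\Delta_0}\Big\rfloor .$$
For $J\ge1$, Assumptions 1–3 hold, and $\|\nabla\varphi(x/a)\|>\kappa$ means $\|\nabla f(x)\|^2>9\epsilon$.

Suppose that an algorithm uses at most $N_0J/2$ contacts in expectation. It then makes fewer than $N_0J$ contacts with probability at least $1/2$. So $\|\nabla f\|^2>9\epsilon$ at its output with probability at least $2/5$. Its expected squared residual therefore exceeds $\epsilon$ on some member of the family. Hence $\mathcal N\ge N_0J/2$, which is trivial for $J=0$.

Since $\mathcal N\ge n/2\ge N_0/2$, we may remove the floor:
$$\mathcal N\ge\frac{N_0\kappa^2}{36L_0\Delta_0}\cdot\frac{L\Delta}{\epsilon}.$$

If $\zeta\le c_2\ell^{-10}$, Lemma 2 makes the first factor at least $cn/(R\ell^{12})$, which is the required bound by (2). Otherwise $n^{1/(2\sigma)}\le C\ell^5$, and Lemma 3 makes the first factor at least $c\sqrt n$, which is again sufficient. Combining this with $\mathcal N\ge n/2$ completes the proof. □
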